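\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Pol}{\mathscr{P}_{n,d}}
\newcommand{\Cl}{\mathscr{C}^{m,\kappa}_{\lambda}(\K)}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}_\infty}
\newcommand{\lmin}{\mathsf{loc\,min}}
\newcommand{\ud}{\mathrm{d}}

\title{Capturing all local minimizers of a Morse function\\
by least squares: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Morse function $f$ on $[-1,1]^n$, known through noisy values at
random Chebyshev-distributed points. The main theorem of Safey El Din,
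Scholten and Tr\'elat gives conditions on the degree, the noise and the
sample size under which the least-squares polynomial has a local minimizer
near each local minimizer of $f$. We prove it by counting sample points in
the cells of a grid and applying Bernstein's inequality in one variable. No
random matrix or orthogonal polynomial is involved, and the exponents in the
conditions improve. The printed statement needs three amendments, which
concern the boundary, the finiteness of the critical set and the choice of an
unspecified constant. We show by examples that it is false without them.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement and regularity assumptions.}
The setting is that of Safey El Din, Scholten and Tr\'elat \cite{SST}. Write
$\K=[-1,1]^n$, and let $\lmin(f)$ be the set of interior local minimizers of
$f\colon\K\to\RR$. For $m\ge3$ and $\kappa,\lambda>0$, the class $\Cl$
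consists of the $C^m$ functions $f$ on $\K$ such that:
\begin{itemize}
\item every critical point of $f$ is interior and nondegenerate;
\item at each point of $\lmin(f)$, the eigenvalues of the Hessian are at
      least $\lambda$;
\item $\|\ud^jf(x)\|\le\kappa$ in operator norm, for $x\in\K$ and
      $1\le j\le m$.
\end{itemize}
The problem is to locate all of $\lmin(f)$, to within $\eps$, from noisy
values of $f$.

The sample $\Ss=(s_1,\dots,s_k)$ is drawn i.i.d.\ from the tensorized
Chebyshev probability measure, which is the law of
$\cos\theta=(\cos\theta_1,\dots,\cos\theta_n)$ for $\theta$ uniform in
$[0,\pi]^n$. An evaluation program returns values $\Gamma(s_i)$ with
$|\Gamma(s_i)-f(s_i)|\le\eta$, where $\eta\ge0$. We assume nothing else about
the errors. Let $\Pol$ be the space of polynomials of total degree at most
$d$, let $\DD=\binom{n+d}{n}$ be its dimension, and put
\[
\|g\|_\infty=\max_{\K}|g|,\qquad
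\|g\|_\Ss^2=\frac1k\sum_{i=1}^k g(s_i)^2,\qquad
\err(f;d)=\min_{p\in\Pol}\|f-p\|_\infty .
\]
The \emph{discrete least-squares polynomial} $w_{d,\Ss}$ minimizes
$\|w-\Gamma\|_\Ss$ over $w\in\Pol$. It is almost surely unique when
$k\ge\DD$.

We call $C_{n,m}>0$ a \emph{Jackson constant} if it depends only on $n$ and
$m$, and
\begin{equation}\label{eq:jackson}
\err(f;d)\le C_{n,m}\,\kappa\,d^{1-m}
\qquad\text{for all } d\ge1 \text{ and } f\in\Cl .
\end{equation}
Such constants exist by the multivariate Jackson theorem \cite{BBL,Timan}.
Any number larger than a Jackson constant is again one, and no particular
value is fixed in \cite{SST}.

\paragraph{Overall methodology.}
In the angles $\theta$, a polynomial of degree $d$ varies little over
distances much smaller than $1/d$. If we cut $[0,\pi]^n$ into $(7d)^n$ equal
cells, its modulus therefore stays above half its maximum on one entire cell.
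If each cell receives half its expected share of the sample, a polynomial
that is small on the sample must be small everywhere. This makes $w_{d,\Ss}$
uniformly close to $f$, and Taylor's formula then places a minimizer of
$w_{d,\Ss}$ near each minimizer of $f$.

\paragraph{Main results.}
Let $\beta=\frac{\ln3}{2\ln2}\simeq0.79$. Since $\beta>\frac12$ and
$\DD\ge(d/n)^n$, there is $d_0=d_0(n)$ such that
\begin{equation}\label{eq:d0}
27\,(7d)^{n/2}\le(d^\beta/3)^n
\quad\text{and}\quad
7\,(7d)^n\le\DD^{2\beta}
\qquad\text{for all } d\ge d_0 .
\end{equation}
For instance, $d_0=10^8n^3$ will do.\footnote{For $d\ge10^8n^3$ one has
$d^{\beta-1/2}\ge218\,n^{3\beta-3/2}>81\sqrt7$. Hence
$d^\beta/3\ge27\sqrt{7d}$ and
$(d/n)^{2\beta}\ge218^2n^{4\beta-3}d\ge49d$. Now take $n$-th powers.}
The following is \cite[Theorem~1]{SST}, with the amendments explained below.

\begin{thm}\label{thm:main}
Let $m\ge\max(3,\beta n+1)$, and fix a Jackson constant
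$C_{n,m}\ge3^{n+1}d_0^{\,m-1}$. Let $\kappa,\lambda,\eps>0$ satisfy
$\kappa\eps\le3\lambda$, let $f\in\Cl$, and let $\alpha,\delta\in(0,1)$. Put
\[
A_1=16\Bigl(\frac1{\pi^n}+\frac2{1-\delta}\Bigr)
      \frac{C_{n,m}^2\kappa^2}{(\pi e)^n},
\qquad
A_2=\frac{16(1+\delta)}{(\pi e)^n(1-\delta)^2}
      \bigl(8\delta^2(1-\delta)^4+4\bigr).
\]
Suppose that $d\ge2$, $\eta$ and $k$ satisfy
\begin{gather}
\Bigl(\frac{A_1}{d^{2m-2}}+A_2\eta^2\Bigr)d^{2\beta n}\le\lambda^2\eps^4,
\label{eq:degree}\\
\frac{k}{\ln k+\ln(4/\alpha)}\ge\frac{2\DD^{2\beta}}{\delta^2}.
\label{eq:size}
\end{gather}
Then, with probability greater than $1-\alpha$, every point of $\lmin(f)$ is
at Euclidean distance less than $2\eps/3$ from a local minimizer of
$w_{d,\Ss}$ on $\K$.
\end{thm}

The formulas for $A_1,A_2$ and the conditions \eqref{eq:degree},
\eqref{eq:size} are exactly those of \cite{SST}, and the precision is
$2\eps/3$ in place of $\eps$. There are three amendments, each forced by a
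counterexample.

First, a local minimizer \emph{on $\K$} may lie on the boundary, whereas
\cite{SST} asks for an interior one. That can fail
(Example~\ref{ex:boundary}). The minimizer we find is interior whenever the
minimizer of $f$ is at distance at least $2\eps/3$ from $\partial\K$.

Second, the definition of ``capture'' in \cite{SST} also requires
$w_{d,\Ss}$ to have finitely many critical points. That can fail too
(Example~\ref{ex:finite}). It holds almost surely if the noise has a density,
and always after an arbitrarily small generic perturbation
(Remark~\ref{rem:finite}).

Third, we specify which Jackson constant is used. The statement is false for
the smallest one (Example~\ref{ex:constant}). Our choice serves only to make
\eqref{eq:degree} imply $d\ge d_0$, and for such degrees the theorem holds
with every Jackson constant. Alternatively, one may keep any Jackson constant
and all $d\ge2$, and multiply $A_1,A_2$ by a factor depending only on $n$
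(Remark~\ref{rem:low}).

Theorem~\ref{thm:main} follows, by comparing exponents, from a criterion that
is valid in every degree.

\begin{thm}\label{thm:explicit}
Let $m\ge3$, $f\in\Cl$, $0<\eps\le3\lambda/\kappa$, $\alpha\in(0,1)$ and
$d\ge1$. Put $N=(7d)^n$. The conclusion of Theorem~\ref{thm:main} holds if
\begin{equation}\label{eq:explicit}
108\sqrt N\,\bigl(\err(f;d)+\eta\bigr)\le\lambda\eps^2
\qquad\text{and}\qquad
k\ge7N\ln(N/\alpha).
\end{equation}
\end{thm}

For fixed $n$, the errors are thus amplified by $d^{n/2}$ instead of
$d^{\beta n}$. Up to logarithms, $d^n$ samples suffice instead of
$d^{2\beta n}$. Since $d_0$ is large, \eqref{eq:explicit} is also the form to
use in moderate degree.

\paragraph{Related works.}
The only earlier argument for Theorem~\ref{thm:main} that we know is the one
in \cite{SST}. It starts from the $L^2$ error estimate for noisy least squares
of Migliorati, Nobile and Tempone \cite{MNT}. That estimate rests on matrix
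concentration \cite{CDL} and on a bound for sums of squares of tensorized
Chebyshev polynomials \cite{CCMNT}. The argument then passes to the uniform
norm through a Nikolskii inequality \cite{Mig}. (This step has a gap: the
inequality is for polynomials, and it is applied to $w_{d,\Ss}-f$.)
Lemma~\ref{lem:count} below replaces all four results.
Lemma~\ref{lem:taylor} follows the idea of \cite[Lemma~3]{SST}. We prove it
afresh, restoring a factor $\frac12$ that is lost there.

The tools we use in their place have earlier sources. Deriving norming sets
from Bernstein-type inequalities is classical \cite{EZ,JSW}. Calvi and
Levenberg \cite{CL} used norming sets to bound the uniform error of least
squares, and the projection step \eqref{eq:ls} is that standard argument. Xu
and Narayan \cite{XN} studied random norming sets. Closest to
Lemma~\ref{lem:count} is the work on regression with outliers by Kane,
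Karmalkar and Price \cite{KKP} and, in several variables, by Arora,
Bhattacharyya, Boban, Guruswami and Kelman \cite{ABBGK}. They use the same
cells, and the fact that polynomials vary little on them
\cite[Theorem~1.8]{ABBGK}, to analyze estimators built from cellwise medians.
Our contribution is to observe that counting points in these cells controls
ordinary least squares well enough for Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:main}}

Apart from \eqref{eq:jackson}, which defines the constant in the statement,
we quote only Bernstein's inequality \cite[Chapter~4]{DL}: a real
trigonometric polynomial $T$ of degree at most $d$ satisfies
$\max|T'|\le d\max|T|$.

\begin{lem}\label{lem:count}
Let $N=(7d)^n$. With probability greater than $1-Ne^{-k/(7N)}$,
\[
\|q\|_\infty\le\sqrt{8N}\,\|q\|_\Ss\qquad\text{for all } q\in\Pol .
\]
\end{lem}

\begin{proof}
Cut $[0,\pi]^n$ into $N$ cubic cells of side $\pi/(7d)$. The number $X$ of
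sample points whose angles fall in a given cell is binomial with parameters
$k$ and $1/N$. By Markov's inequality,
\[
\mathbb P\Bigl(X\le\frac k{2N}\Bigr)
\le2^{k/(2N)}\,\mathbb E\,2^{-X}
=2^{k/(2N)}\Bigl(1-\frac1{2N}\Bigr)^k
\le\Bigl(\frac2e\Bigr)^{k/(2N)}<e^{-k/(7N)} .
\]
So, with the stated probability, every cell holds more than $k/(2N)$ points.
Assume that this is the case.

Let $q\in\Pol$, $M=\|q\|_\infty$ and $Q(\theta)=q(\cos\theta)$. For
$\sigma\in\{-1,1\}^n$, the function $t\mapsto Q(\theta+t\sigma)$ is a
trigonometric polynomial of degree at most $d$, bounded by $M$. Bernstein's
inequality gives $\sigma\cdot\nabla Q(\theta)\le dM$ for every $\sigma$, that
is, $\sum_j|\partial_jQ(\theta)|\le dM$. Hence $Q$ varies by at most
$\pi M/7\le M/2$ on each cell. It follows that $|Q|\ge M/2$ throughout a cell
where $|Q|$ attains $M$. The points in that cell alone give
$\|q\|_\Ss^2\ge\frac1{2N}\cdot\frac{M^2}4$.
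\end{proof}

\begin{lem}\label{lem:taylor}
Let $f\in\Cl$, $0<\eps\le3\lambda/\kappa$ and $x^\star\in\lmin(f)$. Any
continuous $w$ with $\|w-f\|_\infty<\lambda\eps^2/27$ has a local minimizer
on $\K$ at distance less than $2\eps/3$ from $x^\star$.
\end{lem}

\begin{proof}
Put $r=2\eps/3$, so that $\kappa r\le2\lambda$. If $x\in\K$ and
$\|x-x^\star\|=r$, Taylor's formula on the segment $[x^\star,x]\subset\K$
gives
\[
f(x)-f(x^\star)\ge\frac{\lambda r^2}2-\frac{\kappa r^3}6
\ge\frac{\lambda r^2}6=\frac{2\lambda\eps^2}{27}>2\|w-f\|_\infty ,
\]
and so $w(x)>w(x^\star)$. The minimum of $w$ over
$\{x\in\K:\|x-x^\star\|\le r\}$ is therefore attained at distance less than
$r$ from $x^\star$. Such a point is a local minimizer of $w$ on $\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By the condition on $k$, the inequality of Lemma~\ref{lem:count} holds with
probability greater than $1-\alpha$. Assume that it does. Choose $p\in\Pol$
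with $\|f-p\|_\infty=E:=\err(f;d)$. On the sample, $w_{d,\Ss}-p$ is the
orthogonal projection of $\Gamma-p$ onto the polynomials, so
$\|w_{d,\Ss}-p\|_\Ss\le\|\Gamma-p\|_\Ss\le E+\eta$. Consequently
\begin{equation}\label{eq:ls}
\|w_{d,\Ss}-f\|_\infty\le E+\sqrt{8N}\,(E+\eta)
\le\frac{1+\sqrt8}{108}\,\lambda\eps^2<\frac{\lambda\eps^2}{27}.
\end{equation}
Lemma~\ref{lem:taylor} now applies to every point of $\lmin(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check \eqref{eq:explicit}. Put $J=C_{n,m}\kappa d^{1-m}\ge\err(f;d)$.
Since $\pi e<9$,
\[
\frac{A_1}{d^{2m-2}}+A_2\eta^2\ge\frac{32(J^2+\eta^2)}{9^n}
\ge\frac{16(J+\eta)^2}{9^n},
\]
so \eqref{eq:degree} implies
\begin{equation}\label{eq:root}
4\,(d^\beta/3)^n\,(J+\eta)\le\lambda\eps^2 .
\end{equation}
We may assume that $\lmin(f)$ is nonempty. Then $\lambda\le\kappa$ and
$\eps\le3$, so \eqref{eq:root} gives $4\cdot3^{-n}J\le9\kappa$. This reads
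$d^{m-1}\ge4C_{n,m}/3^{n+2}$, whence $d\ge d_0$ and \eqref{eq:d0} applies.

The first inequality of \eqref{eq:d0} turns \eqref{eq:root} into
$108\sqrt N(J+\eta)\le\lambda\eps^2$. The second turns \eqref{eq:size} into
$k\ge7N\ln(4k/\alpha)$. In particular $k\ge N$, and so
$k\ge7N\ln(N/\alpha)$.
\end{proof}

The proof is complete. The two remarks below support the comments made after
Theorem~\ref{thm:main}.

\begin{rem}[Finitely many critical points]\label{rem:finite}
Let $w$ be a polynomial. By Sard's theorem applied to $\nabla w$, for almost
every $a\in\RR^n$ the polynomial $w(x)+a\cdot x$ has only nondegenerate
critical points, hence finitely many in $\K$. The inequality \eqref{eq:ls} is
strict, so adding a small such term to $w_{d,\Ss}$ preserves the conclusion
of both theorems.

No perturbation is needed if the vector of errors has a density conditionally
on $\Ss$. In that case $w_{d,\Ss}$, the image of the data under a linear map
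onto $\Pol$, also has a conditional density. By Fubini's theorem in the
linear coefficients, its critical set in $\K$ is almost surely finite.
\end{rem}

\begin{rem}[Arbitrary Jackson constants]\label{rem:low}
There is $c=c(n)\ge1$ such that Theorem~\ref{thm:main} holds for every
Jackson constant once $A_1$ and $A_2$ are multiplied by $c^2$.

Only the finitely many degrees $d<d_0$ need an argument. Call a block $B$ of
$\DD$ sample points \emph{good} if
$\|q\|_\infty^2\le L\sum_{s\in B}q(s)^2$ for all $q\in\Pol$. The Vandermonde
determinant of a block is almost surely nonzero, so for $L=L(n,d)$ large
enough a block is bad with probability at most $(2e)^{-2}$. By
\eqref{eq:size}, the sample contains
$b=\lfloor k/\DD\rfloor\ge k/(2\DD)>\ln(1/\alpha)$ disjoint blocks. The
probability that at least half of them are bad is at most
$2^b(2e)^{-b}<\alpha$. Otherwise, summing over the good blocks gives
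$\|q\|_\infty\le R\|q\|_\Ss$ with $R=2\sqrt{L\DD}$, and then
$\|w_{d,\Ss}-f\|_\infty\le(1+R)(J+\eta)$ as in \eqref{eq:ls}. The left side
of \eqref{eq:root} now carries a factor $c$. Hence Lemma~\ref{lem:taylor}
applies if $c\ge7\cdot3^n(1+R)$ for each $d<d_0$.
\end{rem}

\section{Necessity of the amendments}

In each example $m=3$, and $k$ is any integer satisfying \eqref{eq:size}. The
evaluation program is a polynomial $\Gamma\in\Pol$ with rational
coefficients, so $w_{d,\Ss}=\Gamma$ almost surely. The first two examples
work for all values of $C_{n,3}$ and $\delta$. Indeed $2\beta n<4$ for
$n\le2$, so \eqref{eq:degree} can be met by taking $d$ large and then
$\eta>0$ small.

\begin{exm}[The boundary]\label{ex:boundary}
Take $n=1$, $\kappa=4$, $\lambda=2$, $\eps=1$, and fix $d$ and $\eta>0$
satisfying \eqref{eq:degree}. Let $f(x)=(x-a)^2$ and $\Gamma(x)=(x-1)^2$,
where $a\in(0,1)$ and $4(1-a)\le\eta$. Then $f\in\Cl$,
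$\|f-\Gamma\|_\infty\le\eta$ and $\lmin(f)=\{a\}$. However, $w_{d,\Ss}$ has
no interior local minimizer.
\end{exm}

\begin{exm}[The critical set]\label{ex:finite}
Take $n=2$, $\rho=x_1^2+x_2^2$, $\Gamma=\rho-\rho^2$ and $f=\Gamma+tx_1$ with
$t>0$ small. The critical points of $f$ are given by $x_2=0$ and
$2x_1-4x_1^3+t=0$, so $x_1$ is close to $0$ or to $\pm1/\sqrt2$. The Hessian
there is diagonal, with nonzero entries $2-12x_1^2$ and $2-4x_1^2=-t/x_1$.
Only the point near the origin is a minimizer. Thus $f\in\Cl$ with
$\lambda=1$ and $\kappa$ independent of $t$. Put $\eps=3/\kappa$, fix
$d\ge4$ and $\eta>0$ satisfying \eqref{eq:degree}, and take $t\le\eta$. Every
point of the circle $\rho=\frac12$ is then critical for $w_{d,\Ss}$.
\end{exm}

\begin{exm}[The Jackson constant]\label{ex:constant}
We first check that $C_{1,3}=\frac13$ is a Jackson constant. By scaling,
assume $\kappa=1$. For $d=1$, interpolation at $\pm1/\sqrt2$ has error at
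most $\frac14$. For $d\ge2$, subtract the quadratic Taylor polynomial at $0$.
This leaves a function $g$ with $|g'''|\le1$, $|g''(x)|\le|x|$ and
$|g'(x)|\le x^2/2$. With $G(\theta)=g(\cos\theta)$ and $u=|\sin\theta|$, the
chain rule gives
\[
|G'''(\theta)|\le u^3+\tfrac72u(1-u^2)<\tfrac85 .
\]
By the Favard--Akhiezer--Krein theorem \cite[Chapter~7]{DL}, a
$2\pi$-periodic $C^3$ function $G$ lies within
$\frac{\pi^3}{24}(d+1)^{-3}\max|G'''|$ of a trigonometric polynomial of
degree at most $d$. Taking even parts and using
$d^2/(d+1)^3\le\frac4{27}$, we get
$d^2\,\err(g;d)\le\frac{\pi^3}{24}\cdot\frac85\cdot\frac4{27}<\frac13$.

Now take $f(x)=-\cos3x$, $\Gamma(x)=x/100$, and
\[
\kappa=27,\qquad\lambda=9,\qquad\eps=0.99,\qquad\eta=1.01,\qquad d=3 .
\]
Then $f\in\Cl$, $\lmin(f)=\{0\}$, $\kappa\eps\le3\lambda$ and
$\|f-\Gamma\|_\infty\le\eta$. With $C_{1,3}=\frac13$, the left side of
\eqref{eq:degree} tends, as $\delta\to0$, to
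\[
\frac{16(2+1/\pi)+64\eta^2}{\pi e}\;3^{2\beta}<12\cdot6<77<\lambda^2\eps^4 .
\]
So \eqref{eq:degree} holds for small $\delta$, with this Jackson constant or
any smaller one. Yet the only local minimizer of $w_{d,\Ss}$ on $\K$ is $-1$,
at distance greater than $\eps$ from $0$. Here $[-\eps,\eps]$ lies in the
interior of $\K$ and $w_{d,\Ss}$ has no critical point, so this failure is
independent of the previous two.
\end{exm}

\end{document}
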